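# Total Curvatures of Symmetric Linear Time-Invariant Systems and Planar $k$-Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how large the total $k$th curvature $K_k$ of a trajectory of $\dot r(t)=Ar(t)$ can be when $A$ is a real symmetric $n\times n$ matrix. We assume that the first $n$ derivatives of the trajectory are linearly independent, and denote by $\Delta$ the ratio of the largest to the smallest distance between two eigenvalues. We prove that (i) $K_k\le Cnk^{1/3}\log^3(2n)\log^2(2\Delta)$ with an absolute constant $C$; (ii) the supremum of $K_k$ over initial values is at least $\pi/4$ times the number of $k$-sets of any $n$ points in the plane whose abscissas are the eigenvalues. Hence, for large even $n$ and $\Delta\le n^2$, the supremum of $K_{n/2}$ over all such systems lies between $n\mathrm e^{c\sqrt{\log n}}$ and $Cn^{4/3}\log^5n$. Without symmetry, the same spectra allow values of order $n^2$.

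## 1. Introduction

The curvatures of a state trajectory carry information about the system that generates it. Wang, Sun, Huang and Song [16] obtained sufficient conditions for the stability of $\dot r(t)=Ar(t)$ from the limit of the first curvature. They also compared Gluck's curvatures $\kappa_1,\dots,\kappa_{n-1}$ [7] for two equivalent systems. The torsion was treated in [15]. These results concern the behavior as $t\to+\infty$.

In this paper, we ask how much a trajectory can turn along the way. We call $r(t)=\mathrm e^{tA}r_0$ *nondegenerate* if $\dot r,\ddot r,\dots,r^{(n)}$ are linearly independent. Its *total $k$th curvature* is
$$K_k(r)=\int_0^{+\infty}\kappa_k(t)\,\|\dot r(t)\|\,dt\qquad(1\le k\le n-1).$$

We consider symmetric $A$, that is, linear gradient flows. Such a system has a nondegenerate trajectory exactly when its eigenvalues $\lambda_1<\dots<\lambda_n$ are distinct and nonzero, and then almost every trajectory is nondegenerate. The *spread* of $A$ is
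$$\Delta=\frac{\lambda_n-\lambda_1}{\min_i(\lambda_{i+1}-\lambda_i)}\ \ge\ n-1 .$$

The answer involves a problem of discrete geometry. A *$k$-set* of a finite set $Q\subset\mathbb R^2$ is a subset of $k$ points that can be strictly separated from the others by a line. Let $f_k(Q)$ be the number of $k$-sets. We prove the following.

**Theorem 1.1.** *Let $A$ be a real symmetric $n\times n$ matrix with distinct nonzero eigenvalues $\lambda_1<\dots<\lambda_n$ and spread $\Delta$, and let $1\le k\le n-1$. Then*

*(1) every nondegenerate trajectory satisfies*
$$K_k(r)\le C\,n\,k^{1/3}\log^3(2n)\log^2(2\Delta),$$
*where $C$ is an absolute constant;*

*(2) for every set $Q=\{(\lambda_i,y_i):1\le i\le n\}$ and every $\varepsilon>0$, there is a nonempty open set of initial values whose trajectories are nondegenerate and satisfy*
$$K_k(r)>\frac{\pi}{4}f_k(Q)-\varepsilon .$$

**Corollary 1.2.** *For even $n$, let $\mathcal K(n)$ be the supremum of $K_{n/2}$ over the nondegenerate trajectories of asymptotically stable symmetric systems in $\mathbb R^n$ with $\Delta\le n^2$. There are absolute constants $c,C>0$ such that, for all large even $n$,*
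$$n\,\mathrm e^{c\sqrt{\log n}}\le\mathcal K(n)\le C\,n^{4/3}\log^5n .$$

Symmetry is essential: an equivalence transformation can raise $K_k$ above any number less than $\pi k(n-k)$ (Theorem 3.1).

Gilkey et al. [5] determined when curves built from solutions of a constant coefficient equation have finite total first curvature. A uniform bound for real simple roots is recorded in [6]. Higher total curvatures are related by integral geometry to zeros of Wronskians; see [9]. Saldanha, Shapiro and Shapiro [12, 13] bounded the number of these zeros by $2(n-2)$ for $k=2$, and by a polynomial in $n$ of degree $2k-3$ for $k>2$. Even the optimal count $k(n-k)$ predicted by the Grassmann convexity conjecture gives only $K_k\le\pi k(n-k)$.

For point sets, Dey [2] proved $f_k(Q)=O(nk^{1/3})$. Tóth [14] constructed sets with $f_{n/2}(Q)\ge n\mathrm e^{c\sqrt{\log n}}$, and a recent preprint [10] lowers Dey's exponent for $k=n/2$. Theorem 1.1(1) does not follow from these results, because only limiting trajectories correspond to point sets. We attach to every trajectory a moving equilibrium of fractional charges, in the spirit of the constrained energy problems of [3, 11]. We show that these charges obey an exact ordering rule, and then use a continuous version of Dey's double counting. Part (2) passes to a piecewise linear limit, as was done for the total curvature of central paths in [1].

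Section 2 collects the basic facts, and Section 3 compares equivalent systems. Section 4 studies the charges. Section 5 proves Theorem 1.1 and Corollary 1.2. Section 6 gives two examples, and Section 7 states what remains open.

## 2. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, and $c,C$ are positive absolute constants that may change from line to line.

### 2.1. Curvatures and Osculating Spaces

Let $r$ be a nondegenerate trajectory. Let $E_1,\dots,E_n$ be the Gram–Schmidt orthogonalization of $\dot r,\dots,r^{(n)}$, and put
$$H_i=\frac{E_i}{\|E_i\|},\qquad F_k=\operatorname{span}\{\dot r,\dots,r^{(k)}\},\qquad \omega_k=\kappa_k\|\dot r\| .$$

**Proposition 2.1** ([7]). *We have $\omega_k=\|E_{k+1}\|/\|E_k\|$ and $\dot H_k=-\omega_{k-1}H_{k-1}+\omega_kH_{k+1}$, where $\omega_0=0$.*

**Lemma 2.2.** *(1) $\omega_k=\max\{\operatorname{dist}(Av,F_k):v\in F_k,\ \|v\|=1\}$.*

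*(2) $K_k(r)$ is the length of the curve $W_k=H_1\wedge\dots\wedge H_k$ on the unit sphere of $\bigwedge^k\mathbb R^n$.*

*Proof.* Since $AF_{k-1}\subset F_k$ and $AE_k-E_{k+1}\in F_k$, the distance in (1) equals $|\langle v,H_k\rangle|\,\omega_k$. By Proposition 2.1, $\dot W_k=\omega_k\,H_1\wedge\dots\wedge H_{k-1}\wedge H_{k+1}$, which gives (2). ∎

Note that $W_k$ is the normalization of $\dot r\wedge\dots\wedge r^{(k)}$.

### 2.2. Halving Lines

A *halving line* of a planar set of $n$ points passes through two of them and has $(n-2)/2$ points strictly on each side.

**Proposition 2.3** (Kovács and Tóth [8, Lemma 2]). *For every large even $n$, there is a planar set of $n$ points with at least $n\mathrm e^{c\sqrt{\log n}}$ halving lines, in which any two abscissas differ by at least $c/n$ and at most $1$.*

## 3. Total Curvatures of Two Equivalent Systems

If $P$ is invertible, then $Pr(t)$ is a trajectory of the equivalent system with matrix $PAP^{-1}$. The comparison in the proof of [16, Theorem 3.1] has an exponent that grows with $k$. For total curvatures, the first power of the condition number is enough.

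**Theorem 3.1.** *Let $r$ be a nondegenerate trajectory of any linear time-invariant system. Then*

*(1) $K_k(Pr)\le\|P\|\,\|P^{-1}\|\,K_k(r)$ for every invertible $P$;*

*(2) $\sup_PK_k(Pr)\ge\pi k(n-k)$.*

*Proof.* (1) The number $\|E_i\|=\operatorname{dist}(r^{(i)},F_{i-1})$ changes by a factor between $\|P^{-1}\|^{-1}$ and $\|P\|$. Now apply Proposition 2.1.

(2) We use the known fact that a Wronskian can have $k(n-k)$ real zeros [4, 12], and recall the construction. Polynomials $\varphi_1,\dots,\varphi_k$ of degrees $d_1<\dots<d_k$ have a Wronskian of degree exactly $\sum d_i-\binom k2$. Start with $\varphi_i=x^{i-1}$. Raise $d_k$ to $n-1$, then $d_{k-1}$ to $n-2$, and so on, one unit at a time, by adding a monomial with a very small coefficient. Each operation preserves the simple real zeros and creates one new zero, which is far away and necessarily real. We end with $k(n-k)$ simple zeros, which are positive after a translation.

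For small $\eta>0$, nondegeneracy gives linear forms $\alpha_i$ such that $\alpha_i(\dot r(\eta x))$ has Taylor polynomial $\varphi_i(x)$ of order $n-1$. Since $\|\alpha_i\|=O(\eta^{1-n})$, these functions converge to $\varphi_i$ locally uniformly, with all derivatives, as $\eta\to0$. Fix $\eta$ so small that the Wronskian $w(t)$ of the functions $\alpha_i(\dot r(t))$ changes sign at least $k(n-k)$ times in $(0,+\infty)$.

Complete the $\alpha_i$ to a basis, and let $P_\varepsilon$ have rows $\alpha_1,\dots,\alpha_k,\varepsilon\alpha_{k+1},\dots,\varepsilon\alpha_n$. Wherever $w(t)\ne0$, the $k$-vector $W_k(t)$ of $P_\varepsilon r$ tends to $\operatorname{sgn}w(t)\,e_1\wedge\dots\wedge e_k$ as $\varepsilon\to0$. By Lemma 2.2(2), each sign change contributes a length of at least $\pi-o(1)$. ∎

**Remark 3.1.** By part (1), Theorem 1.1(1) holds for $PAP^{-1}$ with the extra factor $\|P\|\,\|P^{-1}\|$.

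From now on, $A$ is as in Theorem 1.1. Orthogonal transformations and rescaling of time preserve $K_k$. We may therefore assume
$$A=\operatorname{diag}\{\lambda_1,\dots,\lambda_n\},\quad \min_i(\lambda_{i+1}-\lambda_i)=1,\quad \dot r_i(t)=\mathrm e^{\ell_i(t)},\quad \ell_i(t)=\ell_i(0)+\lambda_it. \tag{3.1}$$
Then $\lambda_n-\lambda_1=\Delta$ and $n\le2\Delta$. The coordinate of $\dot r\wedge\dots\wedge r^{(k)}$ indexed by a $k$-element set $I$ is
$$\exp\Big(\sum_{i\in I}\ell_i(t)\Big)\prod_{i,j\in I,\ i<j}(\lambda_j-\lambda_i). \tag{3.2}$$

## 4. A System of Fractional Charges

Up to sign, the logarithm of (3.2) is the energy of $k$ unit charges placed at eigenvalues. We allow fractional charges, and put them on short vertical conductors. The conductors are vertical so that the external potential $t\operatorname{Re}z$ is constant on each of them, however large $t$ is.

### 4.1. Potentials

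Put $\rho=1/(3n)$ and
$$S_j=\lambda_j+\sqrt{-1}\,[-2\rho,2\rho],\qquad\Omega=\mathbb C\setminus\bigcup_jS_j .$$
The formula $z=\lambda_j+\rho(\zeta_j-\zeta_j^{-1})$ maps $|\zeta_j|>1$ conformally onto $\mathbb C\setminus S_j$.

Let $\mathcal H$ be the space of continuous real functions on $\mathbb C$ that are harmonic in $\Omega$. The *charge* of $u\in\mathcal H$ on $S_j$ is $1/(2\pi)$ times the outward flux of $\nabla u$ through a small loop around $S_j$. If $u$ has the constant value $u_j$ and the charge $\nu_j$ on $S_j$, then
$$\text{the mean of $u$ over }|\zeta_j|=R\text{ equals }u_j+\nu_j\log R \tag{4.1}$$
for $R>1$ close to $1$. A bounded function in $\mathcal H$ is harmonic at $\infty$, and its charges sum to zero.

**Lemma 4.1.** *If $v\in\mathcal H$ is bounded and all its charges vanish, then the oscillation of $v$ on $\mathbb C$ is at most the sum of its oscillations on the segments $S_j$.*

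*Proof.* Otherwise, Sard's theorem gives a regular value $a\ne v(\infty)$ in the interior of the range of $v$ that is not taken on any $S_j$. Changing signs if necessary, assume $v(\infty)<a$. Then $\{v>a\}$ is nonempty and bounded, and has a smooth boundary contained in $\Omega$. The outward flux through this boundary is negative. It also equals $2\pi$ times a sum of charges, a contradiction. ∎

**Lemma 4.2.** *There is a linear map $m\mapsto U_m$ from $\mathbb R^n$ to $\mathcal H$ with the following properties.*

*(1) $U_m$ is constant on each $S_j$, has charge $m_j$ there, and satisfies $U_m(\bar z)=U_m(z)$.*

*(2) If $\sum\nu_j=0$ and $\nu\ne0$, then $U_\nu$ is bounded and $\sum\nu_jU_\nu(\lambda_j)<0$.*

*(3) If $m\in[0,1]^n$, then for every $i$,*
$$\Big|U_m(\lambda_i)-\sum_{j\ne i}m_j\log|\lambda_i-\lambda_j|\Big|\le\log(3n)+2 .$$

*Proof.* The function
$$g_j(z)=\log(\rho|\zeta_j|)=\frac1{2\pi}\int_0^{2\pi}\log\big|z-\lambda_j-2\rho\sqrt{-1}\sin\theta\big|\,d\theta$$
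has value $\log\rho$ and charge $1$ on $S_j$, and is harmonic elsewhere.

For $a\in\mathbb R^n$, let $v$ solve the Dirichlet problem in $\Omega\cup\{\infty\}$ with data $a_i-\sum_jm_jg_j$ on $S_i$. The vector of charges of $v$ has sum zero and is an affine function of $a$. By Lemma 4.1, the kernel of its linear part consists of the constant vectors. So the linear part maps onto the hyperplane of sum zero, and we can choose $a$ to make all charges of $v$ vanish. The condition $v(\infty)=0$ makes this choice unique. Put $U_m=\sum m_jg_j+v$. Linearity and symmetry follow from uniqueness, which proves (1).

If $\sum\nu_j=0$, then $U_\nu$ is bounded. Green's formula gives $2\pi\sum\nu_jU_\nu(\lambda_j)=-\int_\Omega|\nabla U_\nu|^2$, which proves (2).

For $z\in S_i$ and $j\ne i$, the integral formula and $|\lambda_i-\lambda_j|\ge1$ give
$$0\le g_j(z)-\log|\lambda_i-\lambda_j|\le\tfrac12\log(1+16\rho^2)\le n^{-2}.$$
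Thus, for $m\in[0,1]^n$, the oscillation of $v$ on each segment is at most $1/n$. Lemma 4.1 gives $|v|\le1$, and (3) follows. ∎

### 4.2. The Equilibrium and Its Motion

Let $\Sigma=\{m\in[0,1]^n:\sum m_i=k\}$, and write $(Gm)_i=U_m(\lambda_i)$. By Brouwer's theorem, the map sending $m\in\Sigma$ to the point of $\Sigma$ nearest to $m+\ell(t)+Gm$ has a fixed point $m(t)$. This means that
$$\langle\ell(t)+Gm(t),\,m'-m(t)\rangle\le0\qquad\text{for all }m'\in\Sigma. \tag{4.2}$$
Applying (4.2) at two times $s,t$, with $\nu=m(t)-m(s)$, gives
$$-\langle G\nu,\nu\rangle\le(t-s)\sum\lambda_i\nu_i .$$
By Lemma 4.2(2), $m(t)$ is therefore unique and Lipschitz in $t$.

Let $\mu(t)$ be the $k$th largest coordinate of $\ell(t)+Gm(t)$, and put $p_i(t)=\ell_i(t)+(Gm(t))_i-\mu(t)$. By (4.2),
$$m_i(t)>0\ \Longrightarrow\ p_i(t)\ge0,\qquad m_i(t)<1\ \Longrightarrow\ p_i(t)\le0. \tag{4.3}$$

The next lemma says that between any two times, all losses of charge occur to the left of all gains.

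**Lemma 4.3.** *If $s<t$, there are no indices $i<j$ with $m_i(t)>m_i(s)$ and $m_j(t)<m_j(s)$.*

*Proof.* Put $\nu=m(t)-m(s)$ and
$$u(z)=(t-s)\operatorname{Re}z+U_\nu(z)-\mu(t)+\mu(s).$$
On $S_l$, the function $u$ has charge $\nu_l$ and the constant value $u_l=p_l(t)-p_l(s)$. By (4.3), $\nu_lu_l\ge0$ for all $l$.

We first show that every component of $\{u>0\}$ is unbounded. On a bounded component, $u$ would attain a positive maximum. Since $u$ is harmonic and nonconstant in the connected set $\Omega$, this maximum is attained on some $S_l$, and $u<u_l$ at all nearby points of $\Omega$. But $u_l>0$ gives $\nu_l\ge0$, contrary to (4.1). In the same way, every component of $\{u<0\}$ is unbounded.

Suppose that $i<j$ and $\nu_i>0>\nu_j$. Then $u_i\ge0\ge u_j$. In the coordinate $\zeta_i$, the function $u$ extends harmonically across the unit circle, and its radial derivative there has mean $\nu_i>0$. So $u>u_i\ge0$ along some short arc issuing from $S_i$.

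Hence, for every large $R$, there is a path $\gamma_+$ in $S_i\cup\{u>0\}$ from $\lambda_i$ to a point $z_+$ with $|z_+|=R$. Likewise, there is a path $\gamma_-$ in $S_j\cup\{u<0\}$ from $\lambda_j$ to a point $z_-$ with $|z_-|=R$. These two sets are disjoint and symmetric in the real axis. Stopping and reflecting the paths, we may take both in the closed upper half of the disc $|z|\le R$.

The function $u-(t-s)\operatorname{Re}z$ is bounded, and its gradient tends to zero at $\infty$. So on a large upper semicircle, $u$ vanishes exactly once, is positive to the right of this zero, and is negative to the left. The four endpoints therefore lie on the boundary of the half disc in the cyclic order $\lambda_i,\lambda_j,z_+,z_-$. This forces $\gamma_+$ and $\gamma_-$ to meet, a contradiction. ∎

### 4.3. The Number of Steps

Put $h_j(t)=\sum_{i>j}m_i(t)\in[0,k]$. By Lemma 4.3, each $h_j$ is nondecreasing, and for $s\le t$,
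$$D(s,t):=\max_j\big(h_j(t)-h_j(s)\big)=\frac12\sum_i|m_i(t)-m_i(s)| .$$
Thus the total charge of any set of indices varies by at most $D(s,t)$ within $[s,t]$. We call $[s,t]$ a *step* if $D(s,t)=1/2$.

**Proposition 4.4.** *A family of steps with disjoint interiors has at most $Cnk^{1/3}\log^3(2n)$ members.*

*Proof.* We use only Lemma 4.3 and the Lipschitz continuity of $m$. Appending zero coordinates, we may assume $n=2^q$. Put $\delta=1/(2q)$.

*(a) Classification of steps.* For a step $[s,t]$, let $a_j=h_j(t)-h_j(s)$. Then $a_0=a_n=0$ and $\max a_j=1/2$. There exist $d\in\{1,2,4,\dots,n/2\}$ and an odd $j$ such that
$$a_{jd}\ge\max\{a_{(j-1)d},\,a_{(j+1)d}\}+\delta. \tag{4.4}$$
Indeed, otherwise each of the $q$ successive bisections of $[0,n]$ would raise the maximum over the division points by less than $\delta$. Assign to each step one such *type* $(d,j)$.

Fix $d$. Write $\bar h_j=h_{jd}$ and $N_j=\bar h_{j-1}-\bar h_j\in[0,d]$ for $1\le j\le n/d$. The $N_j$ are the charges of consecutive blocks, so they also satisfy Lemma 4.3. By (4.4), over a step of type $(d,j)$, each of $-N_j$, $N_{j+1}$ and $\bar h_j$ increases by at least $\delta$.

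*(b) An upper estimate.* For $s<t$, let $J=J(s,t)$ be the largest $j$ with $N_j(t)<N_j(s)$, or $0$ if there is none. Define
$$X=\iint_{0\le s<t}\bar h_J'(s)\,\bar h_J'(t)\,ds\,dt .$$
The integrand is nonnegative. Since $\bar h_{n/d}=0$, it telescopes as
$$\bar h_J'(s)\bar h_J'(t)=\sum_{j>J}\Big(N_j'(s)\,\bar h_{j-1}'(t)+\bar h_j'(s)\,N_j'(t)\Big).$$
Every term is absolutely integrable, because the $\bar h_j$ are monotone and bounded.

By Lemma 4.3, the condition $j>J$ is equivalent to $N_j(s)<N_j(t)$, except when $N_j(s)=N_j(t)$. A Lipschitz function has derivative zero almost everywhere on each of its level sets. Hence, for fixed $t$,
$$\int_0^t\mathbf 1_{\{j>J\}}N_j'(s)\,ds=\int_0^t\frac{\partial}{\partial s}\min\{N_j(s),N_j(t)\}\,ds\le d .$$
Using the maximum instead of the minimum, we get $\int_s^{+\infty}\mathbf 1_{\{j>J\}}N_j'(t)\,dt\le d$ for fixed $s$. Since $\bar h_j'\ge0$ and $\int\bar h_j'\le k$, it follows that
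$$X\le\frac nd\cdot2dk=2nk. \tag{4.5}$$

*(c) Good pairs.* Fix an odd $j$, and let $M_j$ be the number of steps of type $(d,j)$. The point $\xi(t)=(-N_j(t),N_{j+1}(t))$ moves in a square of side $d$. By Lemma 4.3, a later position of $\xi$ is never smaller than an earlier one in both coordinates.

Mark the point $\xi(s)$ for each step $[s,t]$ of this type. The open squares $\xi(s)+(0,\delta)^2$ are pairwise disjoint. Indeed, if the squares of $[s,t]$ and of a later step $[s',t']$ met, then $\xi(s')$ would be smaller than $\xi(t)$ in both coordinates. Consequently,
$$\text{an axis-parallel square of side }b\ge1\text{ contains at most }4b^2/\delta^2\text{ marked points}. \tag{4.6}$$

Call two of these steps a *good pair* if the marked point of one exceeds that of the other by at least $2$ in both coordinates. Let $\Gamma_j$ be the number of good pairs. Take any time $\sigma$ in the step with the smaller marked point and any time $\sigma'$ in the other. Then $\xi(\sigma')$ exceeds $\xi(\sigma)$ by at least $1$ in both coordinates. So $\sigma<\sigma'$ and $J(\sigma,\sigma')=j$. The product of the two steps thus contributes at least $\delta^2$ to $X$. These products have disjoint interiors, and (4.5) gives
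$$\sum_j\Gamma_j\le2nk/\delta^2. \tag{4.7}$$

*(d) A lower estimate.* Put $w=\delta^2M_j/(2000d)$, and suppose that $w\ge1$. By (4.6), $w\le d$. Divide the range of $\xi_1-\xi_2$ into at most $3d/w$ intervals of length at most $w$. This divides the square into diagonal strips. By the Cauchy–Schwarz inequality, at least $M_j^2w/(3d)$ ordered pairs of marked points, equal points included, lie in a common strip.

Such a pair is good if its first coordinates differ by at least $3w$. Otherwise, the second point lies in the square of side $8w$ centered at the first. By (4.6),
$$2\Gamma_j\ge\frac{M_j^2w}{3d}-\frac{256\,M_jw^2}{\delta^2}\ge\frac{M_j^2w}{6d}=\frac{\delta^2M_j^3}{12000\,d^2}.$$
Whether or not $w\ge1$, we obtain
$$M_j\le Cd\delta^{-2}+C(d^2\delta^{-2}\Gamma_j)^{1/3}.$$

There are at most $n/d$ values of $j$. By Hölder's inequality and (4.7),
$$\sum_jM_j\le Cn\delta^{-2}+C\delta^{-4/3}nk^{1/3}\le Cq^2nk^{1/3}.$$
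Summing over the $q$ values of $d$ completes the proof. ∎

## 5. Symmetric Systems

### 5.1. The Curvature Within One Step

We now return from the charges to the trajectory. The following bound does not depend on the duration of the interval.

**Lemma 5.1.** *If $s<t$ and $D(s,t)\le1/2$, then $\int_s^t\omega_k(\sigma)\,d\sigma\le C\log^2(2\Delta)$.*

*Proof.* *(a) Rounding the charges.* Put $\bar m_i=m_i(t)$ if $m_i(t)\in\{0,1\}$, and $\bar m_i=m_i(s)$ otherwise. Since $|m_i(t)-m_i(s)|\le1/2$, whenever one of these two numbers is an integer, $\bar m_i$ equals it. Over any set of indices, the sums of $\bar m-m(s)$ and of $\bar m-m(t)$ are at most $1/2$ in absolute value.

Let $T_j=\sum_{i\le j}\bar m_i$. As $|T_n-k|\le1/2$, we can choose $\theta\in\{0,1/2\}$ with $\lfloor T_n+\theta\rfloor=k$. The set
$$I=\{j:\lfloor T_j+\theta\rfloor>\lfloor T_{j-1}+\theta\rfloor\}$$
has $k$ elements. It contains every $j$ with $\bar m_j=1$ and no $j$ with $\bar m_j=0$. By (4.3), at both times $s$ and $t$,
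$$p_i\ge0\quad(i\in I),\qquad p_j\le0\quad(j\notin I). \tag{5.1}$$

At both times, the sum of $\mathbf 1_I-m$ over any interval of indices is at most $2$ in absolute value. Put
$$\Phi_i=\sum_{l\in I\setminus\{i\}}\log|\lambda_i-\lambda_l|\qquad(1\le i\le n).$$
On each side of $i$, the numbers $\log|\lambda_i-\lambda_l|$ are monotone in $l$ and lie in $[0,\log\Delta]$. Summation by parts and Lemma 4.2(3) give, at both times,
$$|\Phi_i-(Gm)_i|\le L:=4\log\Delta+\log(3n)+2. \tag{5.2}$$

*(b) Coordinates on the osculating space.* Let $\tilde\mu$ be the affine function that agrees with $\mu$ at $s$ and $t$, and let $x$ be its slope. The function $\psi_i=\ell_i+\Phi_i-\tilde\mu$ is affine with slope $\lambda_i-x$. Fix $\sigma\in(s,t)$, and put $\tau=\min\{\sigma-s,\,t-\sigma\}$. By (5.1) and (5.2),
$$\psi_i(\sigma)\ge-L+\tau|\lambda_i-x|\quad(i\in I),\qquad\psi_j(\sigma)\le L-\tau|\lambda_j-x|\quad(j\notin I). \tag{5.3}$$

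The space $F_k(\sigma)$ consists of the vectors with coordinates $\varphi(\lambda_i)\mathrm e^{\ell_i(\sigma)}$, where $\varphi$ is a polynomial of degree less than $k$. By Lagrange interpolation, it is given by the equations $v_j=\sum_{i\in I}Z_{ji}v_i$ for $j\notin I$, where
$$Z_{ji}=\mathrm e^{\ell_j(\sigma)-\ell_i(\sigma)}\prod_{l\in I\setminus\{i\}}\frac{\lambda_j-\lambda_l}{\lambda_i-\lambda_l},\qquad|Z_{ji}|=\frac{\mathrm e^{\psi_j(\sigma)-\psi_i(\sigma)}}{|\lambda_j-\lambda_i|}.$$

*(c) A pointwise bound.* Let $w\ge0$. Write $\lambda_i=\lambda_i'+\lambda_i''$, where $\lambda_i'$ is the point of $[x-w,x+w]$ nearest to $\lambda_i$. Split $A=A'+A''$ accordingly. For a unit vector $v\in F_k(\sigma)$,
$$\operatorname{dist}(A'v,F_k)\le\|A'v-xv\|\le w .$$

Subtract from $A''v$ the vector of $F_k$ that has the same coordinates in $I$. For $j\notin I$, the $j$th coordinate of the difference is
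$$\sum_{i\in I}(\lambda_j''-\lambda_i'')Z_{ji}\,v_i .$$
The coefficient of $v_i$ vanishes if both $\lambda_i$ and $\lambda_j$ lie in $[x-w,x+w]$. Otherwise $|\lambda_i-x|+|\lambda_j-x|\ge\max\{w,1\}$. Since $|\lambda_j''-\lambda_i''|\le|\lambda_j-\lambda_i|$, (5.3) bounds the absolute value of every coefficient by $\mathrm e^{2L-\tau\max\{w,1\}}$. With $L'=2L+\log n$, Lemma 2.2(1) yields
$$\omega_k(\sigma)\le w+\mathrm e^{L'-\tau\max\{w,1\}}. \tag{5.4}$$

*(d) Integration.* Lemma 2.2(1) also gives $\omega_k\le\Delta$, because $\|Av-\lambda_1v\|\le\Delta\|v\|$. We use this for $\tau\le L'/\Delta$. For $L'/\Delta<\tau\le L'$, we take $w=L'/\tau$ in (5.4), and for $\tau>L'$ we take $w=0$. Each value of $\tau$ occurs at most twice, so
$$\int_s^t\omega_k\,d\sigma\le2\Big(L'+\int_{L'/\Delta}^{L'}\Big(\frac{L'}\tau+1\Big)d\tau+\int_{L'}^{+\infty}\mathrm e^{L'-\tau}d\tau\Big)\le2(L'\log\Delta+2L'+1).$$
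Since $n\le2\Delta$, we have $L'\le C\log(2\Delta)$, and the lemma follows. ∎

### 5.2. Proof of Theorem 1.1(1)

Fix $T>0$. Starting from $0$, cut consecutive steps off $[0,T]$ for as long as possible. By Proposition 4.4, this stops after at most $Cnk^{1/3}\log^3(2n)$ steps. By the continuity of $D$, the remaining interval has $D<1/2$. Apply Lemma 5.1 to each piece, add the estimates, and let $T\to+\infty$. ∎

### 5.3. Proof of Theorem 1.1(2)

We identify subsets of $Q$ with sets of indices. Call a $k$-element set $I$ *upper* if, for some $u\in\mathbb R$,
$$y_i+\lambda_iu>y_j+\lambda_ju\qquad\text{for all }i\in I,\ j\notin I. \tag{5.5}$$
Call it *lower* if the same holds with $-y$ in place of $y$.

Every $k$-set is upper or lower, and the two sets $\{1,\dots,k\}$ and $\{n-k+1,\dots,n\}$ are both. Replacing $y$ by $-y$ if necessary, we have $N\ge f_k(Q)/2+1$ distinct upper sets $I_1,\dots,I_N$, realized at $u_1<\dots<u_N$. Replacing $y_i$ by $y_i+\lambda_iu_1$, we may assume $u_1=0$.

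Choose the initial value $r_i(0)=\mathrm e^{Ry_i}/\lambda_i$, so that $\ell_i(Ru)=R(y_i+\lambda_iu)$. The products in (3.2) do not depend on $R$. By (5.5), as $R\to+\infty$, the $k$-vector $W_k(Ru_a)$ tends to the standard basis element indexed by $I_a$. These limits are mutually orthogonal. By Lemma 2.2(2),
$$K_k(r)\ge\sum_{a=1}^{N-1}\angle\big(W_k(Ru_a),W_k(Ru_{a+1})\big),$$
and the right side tends to $(N-1)\pi/2\ge\pi f_k(Q)/4$.

Fix a sufficiently large $R$. Nondegeneracy is an open condition, and the sum of angles is continuous in $r(0)$. So the required inequality holds on an open set. ∎

### 5.4. Proof of Corollary 1.2

The upper bound follows from Theorem 1.1(1). For the lower bound, translate the set $Q$ of Proposition 2.3 so that all abscissas are negative. Let $A$ be the diagonal matrix with these entries. The system is asymptotically stable, and $\Delta\le Cn\le n^2$ for large $n$.

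Take $k=n/2$. The set $I$ in (5.5) changes whenever $-u$ passes the slope of a halving line. Distinct halving lines have distinct slopes, and each $I$ satisfies (5.5) on an interval of $u$. Hence $f_{n/2}(Q)$ is at least the number of halving lines. Theorem 1.1(2) gives the result, after decreasing $c$. ∎

## 6. Examples

### Example 1 (Theorem 1.1(1))

Let $A=\operatorname{diag}\{-n,\dots,-2,-1\}$ with $n\ge3$, so that $\Delta=n-1$. The points $(\lambda_i,\lambda_i^2)$ are in convex position and have exactly $n$ $k$-sets. Taking the supremum over nondegenerate trajectories, we obtain
$$\frac{\pi n}4\le\sup_rK_k(r)\le Cnk^{1/3}\log^5n .$$
For fixed $k$, this determines the growth in $n$ up to logarithms. For $k=\lfloor n/2\rfloor$, every such trajectory has $K_k\le Cn^{4/3}\log^5n$. By Theorem 3.1(2), each of them is equivalent to a trajectory with $K_k\ge cn^2$.

### Example 2 (Theorem 1.1(2))

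Let $A=\operatorname{diag}\{-4,-3,-2,-1\}$, $k=2$, and
$$\dot r(0)=\big(1,\ \mathrm e^{-2R},\ \mathrm e^{-3R},\ \mathrm e^{-9R}\big)^{\mathrm T}.$$
The corresponding set $Q$ consists of the vertices of a triangle and one interior point, so $f_2(Q)=6$. At the times $0$, $3R/2$, $3R$ and $4R$, the two largest coordinates of $\dot r$ have the indices $\{1,2\}$, $\{1,3\}$, $\{2,3\}$ and $\{3,4\}$. For large $R$, the osculating plane passes close to these four coordinate planes in turn. Hence $\liminf_{R\to+\infty}K_2(r)\ge3\pi/2$.

## 7. Conclusion

For nondegenerate trajectories of a symmetric system, the largest total $k$th curvature is bounded below by numbers of $k$-sets. It is bounded above by $nk^{1/3}$ times powers of $\log n$ and $\log\Delta$, uniformly in the initial value. For spread at most $n^2$, the middle total curvature can therefore grow faster than $n$ times any power of $\log n$, but not faster than $n^{4/3+o(1)}$.

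Two questions are not settled here. We do not know whether the dependence on $\Delta$ can be removed from Theorem 1.1(1). The exact order of $\mathcal K(n)$ also remains open. By Theorem 1.1(2), any upper bound for it bounds the number of halving lines of point sets whose abscissas have spread at most $n^2$.
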